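# A Local Minimax Lower Bound for the Survival-Sacrifice Model, Attained by the Joint MLE but Not by Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the survival-sacrifice model, the distribution function $F_1$ of the onset time $T_1$ of an occult disease is estimated together with the distribution function $F_2$ of the time of death from it, under independent censoring by a time $C$. Gomes, Groeneboom and Wellner (2019) proved consistency of the joint maximum likelihood estimator (MLE). Their simulations suggested that it beats weighted least squares where $F_1$ is close to $F_2$. We determine the order of the best possible accuracy and compare the estimators with it.

Assume only that $F_2$ and the distribution function of $C$ are continuous, and that $P(T_1>t,\,C>t)\ge\varepsilon$. For every such law and every sample size we give an explicit local minimax lower bound $r_n$ for estimating $F_1(t)$. The joint MLE attains it, up to a factor depending only on $\varepsilon$.

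The usual estimators that plug in the Kaplan–Meier estimator do not attain it. Every weighted least squares estimator whose weights use only the times and causes of death loses a factor of order at least $n^{1/8}$, at one of two laws depending on $n$. The estimator of van der Laan, Jewell and Peterson (1997) loses at least $n^{1/6}$ at a fixed law. The pseudo MLE loses at least $n^{1/6}$ along a sequence of laws.

**AMS 2000 subject classifications:** Primary 62N02, 62G05; secondary 62C20.

**Keywords and phrases:** survival-sacrifice model, MLE, local minimax risk, weighted least squares, pseudo MLE, supermartingale.

## 1. Introduction

Let $T_1\le T_2\le\infty$ be the times of onset of a disease and of death from it, with distribution functions $F_1\ge F_2$. Let $C<\infty$ be an independent time of sacrifice, with distribution function $G$. We observe $n$ independent copies of
$$(Y,\Delta_1,\Delta_2)=\big(T_2\wedge C,\ 1_{\{T_1\le C\}},\ 1_{\{T_2\le C\}}\big).$$
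An observation is called *healthy*, *incidental* or *fatal* according as $(\Delta_1,\Delta_2)$ is $(0,0)$, $(1,0)$ or $(1,1)$. The first two kinds are *sacrifices*.

Throughout, $P=(F_1,F_2,G)$ is a law for which $F_2$ and $G$ are continuous and vanish at zero. The function $F_1$ is arbitrary. We write
$$S_j=1-F_j,\qquad D=F_1-F_2,\qquad R=S_1/S_2,\qquad \pi=1-R.$$
Thus $\pi$ is the prevalence among survivors. The Kaplan–Meier estimator of $S_2$ is denoted by $K$.

Three estimators of $F_1$ are in use. The *joint MLE* [13], [10] is any maximizer $(\hat F_1,\hat F_2)$ of
$$\sum_{\text{healthy}}\log S_1(Y_i)+\sum_{\text{incidental}}\log D(Y_i)+\sum_{\text{fatal}}\log\{F_2(Y_i)-F_2(Y_i-)\}\tag{1.1}$$
over pairs of possibly defective distribution functions $F_1\ge F_2$. The *pseudo MLE* [4] fixes $F_2=1-K$ and maximizes (1.1) over $F_1\ge1-K$. A *weighted least squares* (WLS) estimator minimizes
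$$\sum_{\text{sacrifices}}w_i\big\{K(Y_i)(1-\Delta_{1,i})-S_1(Y_i)\big\}^2\tag{1.2}$$
over nonincreasing $S_1$. Van der Laan, Jewell and Peterson [15] proposed $w_i=K(Y_i)^{-2}$ and argued that nothing is gained by re-estimating the weights.

At points where $0<F_2<F_1<1$ and the densities $f_1$ and $g$ are continuous and positive, [8] proved an asymptotic minimax lower bound proportional to
$$n^{-1/3}\left\{\frac{f_1(t)S_1(t)D(t)}{S_2(t)g(t)}\right\}^{1/3}.\tag{1.3}$$
That paper also showed that the WLS estimator of [15] attains this rate. Consistency of the pseudo MLE is proved in [9], and a global rate in a related model in [12]. Efficiency of plug-in estimators for smooth functionals is studied in [14].

For the joint MLE, [10] gave a characterization and proved consistency. It also conjectured the rates $n^{1/3}$ for $F_1$ and $n^{1/2}$ for $F_2$. In its simulations the MLE was better than the WLS estimator mainly where $D$ is small or zero. There the bound (1.3) degenerates, so it cannot decide between the estimators.

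We replace (1.3) by a bound $r_n$ that holds for every $n$ and every law with $P(T_1>t,C>t)\ge\varepsilon$ (Theorem 2.1). Under the same condition, the joint MLE attains $r_n$ up to a factor depending only on $\varepsilon$ (Theorem 4.1). No smoothness or separation of $F_1$ and $F_2$ is needed, and nothing is assumed about the tails. The conjectured rates follow as special cases, but they do not distinguish the MLE from its competitors. The bound $r_n$ does: at suitable laws, the WLS estimators and the pseudo MLE miss it by powers of $n$ (Theorems 5.1–5.3).

Measuring difficulty by a hardest two-point subproblem goes back to [5]. Its use at each individual parameter of a shape-constrained model is due to [3] and [2]. Bounding isotonic estimators by maximal inequalities on both sides of a point is also standard; see, e.g., [6]. The main new tool is Lemma 4.1, an exponential supermartingale that uses the feedback from $\hat F_1$ to $\hat F_2$ in the joint likelihood equations.

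Section 2 contains the lower bound. Section 3 puts the likelihood equations in recursive form, and Section 4 shows that the MLE attains the bound. Section 5 treats the other estimators, and Section 6 contains concluding remarks. The symbols $c_\varepsilon$ and $C_\varepsilon$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

## 2. A local minimax lower bound

Fix $t>0$. For $\eta>0$ put
$$I_+(\eta)=\{s>t:F_1(s)\le F_1(t)+\eta\},\qquad I_-(\eta)=\{s\le t:F_1(s)\ge F_1(t)-\eta\},$$
$$J_\pm(\eta)=\eta^2\int_{I_\pm(\eta)}\frac{dG(s)}{D(s)+\eta}.$$

**Definition 2.1.** The number $r_n=r_n(P,t)$ is the minimum of $1$ and the infimum of all $\eta>0$ satisfying the following three conditions:

(a) $n\eta^2\ge F_1(t)$;

(b) $nJ_+(\eta)\ge1$;

(c) $nJ_-(\eta)\ge1$ or $D(t)\le\eta$.

Each condition persists when $\eta$ increases. Since $J_+(\eta)\le\eta$, we have $r_n\ge1/n$. Our only further assumption is
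$$S_1(t)\{1-G(t)\}\ge\varepsilon.\tag{2.1}$$
Let $\mathcal U_n(P)$ be the set of laws $P'=(F_1',F_2',G)$ with $\max_j\|F_j'-F_j\|_\infty\le\frac12\min(r_n,\varepsilon)$.

**Theorem 2.1.** *Assume (2.1). For every $n$ there is a law $P'\in\mathcal U_n(P)$ such that every estimator $\hat\theta$ satisfies*
$$\max\big\{E_P|\hat\theta-F_1(t)|,\ E_{P'}|\hat\theta-F_1'(t)|\big\}\ge c_\varepsilon r_n .$$

*Proof.* Let $\eta=\frac12\min(r_n,\varepsilon)\ge\varepsilon r_n/2$. One of (a)–(c) fails at $\eta$. Write $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance between the laws of one observation.

*If (a) fails,* multiply the joint law of $(T_1,T_2)$ by the density $1+\eta\{1_{\{T_1\le t\}}-F_1(t)\}/F_1(t)$. This raises $F_1(t)$ by $\eta S_1(t)\ge\varepsilon\eta$ and moves each $F_j$ by at most $\eta$. The complete-data $\chi^2$ divergence bounds $h^2$, so $h^2\le\eta^2/F_1(t)<1/n$.

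In the other two cases we keep $F_2$, so that
$$h^2=\int\Big\{\big(\sqrt{S_1}-\sqrt{S_1'}\big)^2+\big(\sqrt D-\sqrt{D'}\big)^2\Big\}\,dG.$$
We use the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max(x,y)$.

*If (b) fails,* let $F_1'=\max\{F_1,F_1(t)+\eta\}$ on $[t,\infty)$ and $F_1'=F_1$ before $t$. The change is confined to $\{t\}\cup I_+(\eta)$, where $S_1\ge\varepsilon/2$. Hence $h^2\le(1+4/\varepsilon)J_+(\eta)\le C_\varepsilon/n$.

*If (c) fails,* then $F_2(t)<F_1(t)-\eta$. Let $F_1'=\min\{F_1,F_1(t)-\eta/2\}$ on $[0,t')$ and $F_1'=F_1$ afterwards. For $t'>t$ close enough to $t$ we have $F_1'\ge F_2$, $\|F_1'-F_1\|_\infty\le\eta$ and $G(t')-G(t)\le1/n$. The points $s\le t$ at which $F_1$ changes lie in $I_-(\eta)$ and have $D(s)>\eta/2$. Hence $h^2\le(1+1/\varepsilon)J_-(\eta)+2/n\le C_\varepsilon/n$.

In all cases $h^2\le\min(1,C_\varepsilon/n)$ and $|F_1'(t)-F_1(t)|\ge\varepsilon\eta/2$. By the two-point inequality ([11], Lemma 4.1), the larger of the two risks is at least $\frac14|F_1'(t)-F_1(t)|(1-h^2/2)^{2n}$. This is at least $c_\varepsilon r_n$. $\square$

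**Example 2.1.** Suppose that, on a fixed neighborhood of $t$, $F_2$ is Lipschitz and $f_1$ and $g$ are bounded away from zero and infinity. Then $J_\pm(\eta)\asymp\eta^3/\{D(t)+\eta\}$ for small $\eta$. Therefore, uniformly in $D(t)$,
$$r_n\asymp n^{-1/2}+\{D(t)/n\}^{1/3}.$$
This has the order of (1.3) when $D(t)>0$ is fixed. When $D(t)=0$ it is the order $n^{-1/2}$ seen in Table 3 of [10].

## 3. Characterization of the MLE

Almost surely there are no ties. Removing the mass of $\hat F_2$ outside the fatal times preserves $\hat F_1\ge\hat F_2$ and does not decrease (1.1). We may therefore assume that $\hat F_2$ has mass only at fatal times. This places no restriction on the version of $\hat F_1$.

Let $\hat f(u)$ be the mass of $\hat F_2$ at $u$, and put
$$\hat R=\hat S_1/\hat S_2,\qquad\hat\pi=1-\hat R,\qquad Z(s)=\#\{i:Y_i>s\}.$$
For a sacrifice, set $\hat\xi_i=1/\hat\pi(Y_i)-1$ if it is incidental and $\hat\xi_i=-1$ if it is healthy. The next lemma is a recursive form of the duality conditions in Section 3 of [10].

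**Lemma 3.1.** *There is a right-continuous step function $V$ with $V(0)=0$ and $0\le V\le Z$, which changes only at sacrifice times and has the following properties.*

*(i) At a sacrifice, $V(Y_i)=\{V(Y_i-)+\hat\xi_i\}_+$. The positive part can be omitted if $\hat\pi(Y_i)>0$.*

*(ii) $\hat F_1$ has no mass on $\{s:V(s-)>0\}$, and $V(s)>0$ implies $\hat S_1(s)>0$.*

*(iii) At a fatal time $u$, $\ Z(u-)=\hat S_2(u-)/\hat f(u)+V(u)$.*

*Proof.* Let $\mu$ be a probability measure on histories $(a,u)$, $a\le u\le\infty$, with marginals $\hat F_1$ and $\hat F_2$. A history is *compatible* with a healthy observation if $a>Y_i$, with an incidental one if $a\le Y_i<u$, and with a fatal one if $u=Y_i$. Let $q_i$ be the $\mu$-measure of the histories compatible with observation $i$. Then (1.1) equals $\sum\log q_i$.

Say that a history collects $1/q_i$ at time $Y_i$ from each compatible observation. Differentiating in the direction of a point mass shows that no history collects more than $n$ in total. The $\mu$-average of the total is $n$, so $\mu$-almost every history collects exactly $n$.

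Let $L_0(s)$ be the amount collected in $[0,s]$ by a history with $a>s$. Let $L(s)\le n$ be the largest amount collected in $[0,s]$ by any history with $u>s$. The difference $W=L-L_0\ge0$ increases by $1/q_i$ at an incidental observation. It changes to $(W-1/q_i)_+$ at a healthy observation and is constant otherwise.

Changing the onset time cannot increase a total that is already maximal. This has three consequences:

1. Almost every history with $a<\infty$ has $W(a-)=0$.
2. Almost every history with $a\le s<u$ collects $L(s)$ in $[0,s]$.
3. At each fatal time $u$, $1/\hat f(u)=n-L(u-)$.

Put $V=\hat S_1W$. The first consequence gives (ii) and the recursion in (i). If observation $i$ is healthy and $\hat\pi(Y_i)>0$, the second gives $L(Y_i)=L(Y_i-)$, so there is no truncation.

Finally, $Z(s)$ is the $\mu$-average of the amount collected after $s$. Therefore
$$Z(s)=\hat S_1(s)\{n-L_0(s)\}+(\hat S_2-\hat S_1)(s)\{n-L(s)\}=\hat S_2(s)\{n-L(s)\}+V(s).$$
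Hence $V\le Z$. Letting $s\uparrow u$ and using the third consequence gives (iii). $\square$

If $V(s)>0$, let $a$ be the last time in $[0,s]$ with $V(a-)=0$. We call $[a,s]$ the *excursion up to $s$*. By (i) and (ii),
$$\hat S_1\text{ is constant on }[a,s],\qquad V(s)=\sum_{a\le Y_i\le s}\hat\xi_i .\tag{3.1}$$
Here and below, sums of $\xi$'s run over sacrifices only.

**Corollary 3.1.** *At a fatal time $u$,*
$$\frac{\hat S_2(u)}{\hat S_2(u-)}=1-\frac1{Z(u-)-V(u)}\le\frac{K(u)}{K(u-)}.\tag{3.2}$$
*Moreover,*
$$0\le K(s)-\hat S_2(s)\le\sum_{u\le s}\frac{\hat f(u)V(u)}{Z(u-)}.\tag{3.3}$$

*Proof.* Formula (3.2) restates (iii). Also by (iii),
$$(K-\hat S_2)(u)=(K-\hat S_2)(u-)\Big\{1-\frac1{Z(u-)}\Big\}+\frac{\hat f(u)V(u)}{Z(u-)},$$
and (3.3) follows by induction. $\square$

## 4. The MLE attains the lower bound

Let $\mathcal F_s$ be generated by the observations with $Y_i\le s$. Put $\Lambda=-\log S_2$ and $\Gamma=-\log(1-G)$. The healthy, incidental and fatal counting processes have compensators $\int ZR\,d\Gamma$, $\int Z\pi\,d\Gamma$ and $\int Z\,d\Lambda$, respectively.

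The first lemma limits the effect that the data after a given time can have on the MLE. It is free of constants and needs no condition on the tails.

**Lemma 4.1.** *For every stopping time $\sigma$ and all $b,\delta,y>0$,*
$$P\big\{\sigma\le b,\ V(\sigma)\ge y,\ \hat R(\sigma)\ge e^\delta R(\sigma)\big\}\le e^{-\delta y}P(\sigma\le b).$$

*Proof.* If $R(\sigma)=0$, no healthy observation follows $\sigma$. Then $V$ cannot decrease after $\sigma$, and $V(\sigma)\le V(\infty)=0$. So assume $R(\sigma)>0$.

The MLE is not adapted, so we compare it with an adapted process $(\rho,v)$. Start it at $\rho(\sigma)=e^\delta R(\sigma)$, $v(\sigma)=y$, and update it at each later observation time $s$ as follows:

- healthy: $v\to v-1$;
- incidental: $v\to v+\rho/(1-\rho)$;
- fatal: $\rho\to\rho\big/\big[1-1/\{Z(s-)-v\}\big]$.

*Kill* the process as soon as $\rho>1$ or $v>Z$. Also kill it at an incidental observation with $\rho=1$, and at a fatal observation with $Z(s-)-v\le1$. *Stop* it as soon as $v\le0$ or $\rho\le R$.

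On the event in the lemma, $\hat R\ge\rho$ and $V\ge v$ until the process stops. Indeed, while $v>0$ the function $\hat S_1$ is constant and positive by Lemma 3.1(ii). The two inequalities then propagate by Lemma 3.1(i) and (3.2), since the updates are monotone in $\rho$ and $v$. They also exclude killing, because
$$\hat R\le1,\qquad V\le Z,$$
$\hat R<1$ at incidental times, and $Z(s-)-V(s)>1$ at fatal times with $\hat S_2(s)>0$. As $Z$ eventually vanishes, the process must stop.

Let $\Phi=(R/\rho)^v$, set to zero on killing and frozen on stopping. We claim that $\Phi$ is a supermartingale.

Between observations, $d\Phi\le v\Phi\,d\Lambda$, because $R=S_1e^\Lambda$ and $S_1$ is nonincreasing. A fatal observation multiplies $\Phi$ by zero, or by
$$\Big(1-\frac1{Z-v}\Big)^v\le e^{-v/(Z-v)}\le1-\frac vZ,\qquad Z=Z(s-).$$
The compensator of these jumps is thus at most $-v\Phi\,d\Lambda$, which offsets the increase between observations.

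A sacrifice multiplies $\Phi$ by a factor with conditional mean at most
$$\rho+(1-R)(R/\rho)^{\rho/(1-\rho)}\le1,$$
where the second term is absent if $\rho=1$. This inequality is the weighted arithmetic-geometric mean inequality
$$\Big(\frac R\rho\Big)^\rho\Big(\frac{1-R}{1-\rho}\Big)^{1-\rho}\le1 .$$

So $\Phi$ is a nonnegative local supermartingale, hence a supermartingale. It starts at no more than $e^{-\delta y}$ and is at least $1$ on stopping. Given $\mathcal F_\sigma$, the probability of stopping is therefore at most $e^{-\delta y}$. $\square$

Let $\mathcal G$ be generated by all the pairs $(Y_i,\Delta_{2,i})$. Given $\mathcal G$, the indicators $\Delta_{1,i}$ of the sacrifices are independent Bernoulli$(\pi(Y_i))$ variables. For $0<\delta\le1$ define
$$\xi_i^+=\frac{\Delta_{1,i}}{\pi(Y_i)+\delta}-1,\qquad \xi_i^-=1-\frac{\Delta_{1,i}}{\pi(Y_i)-\delta},\qquad U(s)=\max_a\Big(\sum_{a\le Y_i\le s}\xi_i^+\Big)_+ .$$
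We use $\xi_i^-$ only where $\pi\ge2\delta$.

**Lemma 4.2.** *Let $y>0$.*

*(i) If $s$ is $\mathcal G$-measurable, then $P\{U(s)\ge y\mid\mathcal G\}\le e^{-\delta y/2}$.*

*(ii) For a nonrandom interval $I$, on which $\pi\ge2\delta$ in the case of $\xi^-$,*
$$P\Big\{\sum_{Y_i\in I}\xi_i^\pm\ge-y\Big\}\le\exp\Big\{\frac{\delta y}2-\frac{n\delta^2}8\int_I\frac{S_2^2\,dG}{D+\delta}\Big\}.$$

*Proof.* Use $e^x-1\le x+x^2$ and $e^{-x}-1\le-x+x^2/2$ for $0\le x\le1/2$. They give
$$\log E\big(e^{\delta\xi_i^\pm/2}\mid\mathcal G\big)\le-\frac{\delta^2}{2(\pi\pm\delta)}+\frac{\delta^2}{4(\pi\pm\delta)}\le-\frac{\delta^2}{4(\pi+\delta)},\qquad\pi=\pi(Y_i).$$
Part (i) is the maximal inequality for the resulting supermartingale, run backwards from $s$.

For (ii), apply Markov's inequality to the product over the $n$ independent observations. Sacrifice times have subdistribution $S_2\,dG$. We also use $e^{-x}\le1-x/2$ on $[0,1]$, and $S_2/(\pi+\delta)\ge S_2^2/(D+\delta)$. $\square$

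We first bound the error of $\hat F_2$.

**Proposition 4.1.** *If $P(Y>b)\ge\varepsilon$ and $0<\delta\le1$, then*
$$P\Big\{\sup_{s\le b}|\hat S_2(s)-S_2(s)|>\frac{41\delta}{\varepsilon^2}\Big\}\le C_\varepsilon\beta,\qquad\text{where }\ \beta=\frac{F_2(b)+1/n}{n\delta^2}.$$

*Proof.* We have $P\{Z(b)<n\varepsilon/2\}\le e^{-n\varepsilon/8}\le C_\varepsilon\beta$. Stopped when $Z$ falls below $n\varepsilon/2$, the process $K/S_2-1$ is a martingale [7]. Its predictable variation satisfies
$$\int_0^b\frac{K(s-)^2}{S_2(s)^2}\frac{d\Lambda(s)}{Z(s-)}\le\frac{2F_2(b)}{n\varepsilon^4}.$$
So, outside probability $C_\varepsilon\beta$,
$$Z(b)\ge n\varepsilon/2,\qquad\sup_{s\le b}|K(s)/S_2(s)-1|\le\delta/2 .\tag{4.1}$$

For fatal $u\le b$ put $U^*(u)=U(u)+V(u)1\{\hat R(u)\ge e^\delta R(u)\}$. Apply Lemmas 4.1 and 4.2(i) at the successive fatal times. The expected number of fatal $u\le b$ with $U^*(u)\ge y$ is then at most $2nF_2(b)e^{-\delta y/4}$. In particular, $E\sum_uU^*(u)\le8nF_2(b)/\delta$. By Markov's inequality and $e^{-x}\le x^{-2}$, outside probability $C_\varepsilon\beta$,
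$$\sum_{u\le b}U^*(u)\le n^2\delta,\qquad\max_{u\le b}U^*(u)\le n\varepsilon/4,\qquad U(b)\le n.\tag{4.2}$$

Assume (4.1) and (4.2). For fatal $u\le b$ with $V(u)>0$, let $[a,u]$ be the excursion up to $u$. Put
$$Q(u)=4\delta\sum_{\substack{a\le Y_i\le u\\ \text{incidental}}}\frac1{\hat\pi(Y_i)\{\pi(Y_i)+\delta\}},$$
and put $Q(u)=0$ if $V(u)=0$. We claim that
$$V(u)\le U^*(u)+Q(u).\tag{4.3}$$
Only the case $V(u)>0$, $\hat R(u)<e^\delta R(u)$ needs proof. For $s\in[a,u]$, (3.1), (3.2) and (4.1) give
$$\hat R(s)=\hat R(u)\frac{\hat S_2(u)}{\hat S_2(s)}\le e^\delta R(u)\frac{K(u)}{K(s)}\le e^{3\delta}\frac{S_1(u)}{S_2(s)}\le e^{3\delta}R(s).$$
Thus $\pi+\delta\le\hat\pi+4\delta$ on $[a,u]$. At incidental times this means
$$\frac1{\hat\pi}\le\frac1{\pi+\delta}+\frac{4\delta}{\hat\pi(\pi+\delta)}.$$
Substituting in (3.1) proves (4.3).

Fix an incidental observation $i$, and consider the fatal times whose excursion contains $Y_i$. Since $\hat S_1$ is constant on an excursion and $\hat S_2\ge\hat S_1$, their total $\hat f$-mass is at most $(\hat S_2-\hat S_1)(Y_i)\le\hat\pi(Y_i)$. Hence
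$$\sum_{u\le b}\hat f(u)Q(u)\le4\delta\sum_{\substack{Y_i\le b\\ \text{incidental}}}\frac1{\pi(Y_i)+\delta}\le4\delta\{n+U(b)\}\le8n\delta .$$

By Lemma 3.1(iii), $\hat f(u)\le\{1+\hat f(u)V(u)\}/Z(u-)$. Since $U^*(u)\le Z(u-)/2$, (4.3) gives
$$\hat f(u)V(u)\le2\hat f(u)Q(u)+2U^*(u)/Z(u-).$$
Summing, $\sum_{u\le b}\hat f(u)V(u)\le(16+4/\varepsilon)n\delta$. By (3.3), $0\le K-\hat S_2\le40\delta/\varepsilon^2$ on $[0,b]$. Together with (4.1), this proves the result. $\square$

**Theorem 4.1.** *Assume (2.1). For all $n\ge1$ and $x>0$, every version of the joint MLE satisfies*
$$P\big\{|\hat F_1(t)-F_1(t)|>x\,r_n\big\}\le C_\varepsilon x^{-2}.$$
*Consequently, $E|\hat F_1(t)-F_1(t)|\le C_\varepsilon r_n$.*

*Proof.* Put $r=2r_n$, $A=656/\varepsilon^2$ and $\delta_0=\varepsilon/(4A)$. It suffices to show that
$$P\big\{|\hat S_1(t)-S_1(t)|\ge(A+5)\delta\big\}\le C_\varepsilon r^2/\delta^2\qquad\text{for } r\le\delta\le\delta_0.\tag{4.4}$$
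Indeed, the error never exceeds $1$, so the remaining cases follow by enlarging $C_\varepsilon$. In the range of (4.4), conditions (a)–(c) hold at $\eta=r$, and $nr\ge1$.

*Step 1: the windows.* Choose $\tau$ with $1-G(\tau)=\{1-G(t)\}/2$. Let $b=\min\{\tau,\sup I_+(r)\}$ and $I=(t,b)$. Then
$$S_2(b)\ge\varepsilon/2,\qquad P(Y>b)\ge\varepsilon/4,\qquad F_2(b)+1/n\le F_1(t)+r+1/n\le3nr^2 .$$
Moreover,
$$nr^2\int_I\frac{dG}{D+r}\ge\frac\varepsilon6 .\tag{4.5}$$
If $b=\sup I_+(r)$, this follows from (b). Otherwise $G(I)\ge\varepsilon/2$, and $D+r\le F_1(t)+2r\le3nr^2$ on $I$.

By Proposition 4.1, outside probability $C_\varepsilon r^2/\delta^2$,
$$|\hat S_2-S_2|\le A\delta\quad\text{on }[0,b].\tag{4.6}$$
We work on this event.

Put $\kappa=\varepsilon^3/192$ and $y=\kappa/r$. Note that $\delta^2/(D+\delta)\ge(\delta/r)\,r^2/(D+r)$. By (4.5), the bound of Lemma 4.2(ii) for the interval $I$ is at most $e^{-\kappa\delta/(2r)}$. The same holds for $I_-(r)$ if $nJ_-(r)\ge1$.

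*Step 2: overestimation.* Suppose $\hat S_1(t)\ge S_1(t)+(A+5)\delta$. Since $\hat S_1\le\hat S_2$, (4.6) forces $D(t)\ge5\delta>r$. Hence $nJ_-(r)\ge1$ by (c).

On $I_-(r)$, monotonicity gives $\hat S_1\ge S_1+(A+4)\delta$. Therefore
$$\hat R\ge\frac{S_1+(A+4)\delta}{S_2+A\delta}\ge R+2\delta\quad\text{on }I_-(r).$$
In particular $\hat R(t)\ge e^\delta R(t)$. Also, the case under consideration can occur only if $\pi\ge2\delta$ on $I_-(r)$. By Lemma 3.1(i),
$$V(t)\ge\sum_{Y_i\in I_-(r)}\hat\xi_i\ge-\sum_{Y_i\in I_-(r)}\xi_i^- .$$
So either $V(t)\ge y$, or $\sum_{Y_i\in I_-(r)}\xi_i^-\ge-y$. By Lemmas 4.1 and 4.2(ii), this case has probability at most $2e^{-\kappa\delta/(2r)}$.

*Step 3: underestimation.* Suppose $\hat S_1(t)\le S_1(t)-(A+5)\delta$. Then $\hat S_1\le S_1-(A+4)\delta$ on $I$. By (3.1), the same holds on the excursion up to $t$, if $V(t)>0$. On these sets
$$\hat R\le\frac{S_1-(A+4)\delta}{S_2-A\delta}\le R-\delta,$$
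so that $\hat\pi\ge\pi+\delta>0$ and $\hat\xi_i\le\xi_i^+$.

It follows that $V(t)\le U(t)$, and that the recursion of Lemma 3.1(i) has no truncation on $I$. Therefore
$$0\le V(b-)\le U(t)+\sum_{Y_i\in I}\xi_i^+ .$$
So either $U(t)\ge y$, or $\sum_{Y_i\in I}\xi_i^+\ge-y$. By Lemma 4.2, this case has probability at most $2e^{-\kappa\delta/(2r)}$.

Since $e^{-\kappa\delta/(2r)}\le C_\varepsilon r^2/\delta^2$, (4.4) follows. $\square$

**Corollary 4.1.** *Under (2.1), for every $n$,*
$$c_\varepsilon r_n\le\inf_{\hat\theta}\sup_{P'\in\mathcal U_n(P)}E_{P'}|\hat\theta-F_1'(t)|\le\sup_{P'\in\mathcal U_n(P)}E_{P'}|\hat F_1(t)-F_1'(t)|\le C_\varepsilon r_n .$$

*Proof.* The first inequality is Theorem 2.1. For the last, we may assume $r_n<1$. Let $r=2r_n$ and $P'\in\mathcal U_n(P)$.

The law $P'$ satisfies (2.1) with $\varepsilon/2$. Its windows $I'_\pm(2r)$ contain $I_\pm(r)$. Also $D'\le D+r$ and $F_1'(t)\le F_1(t)+r\le2nr^2$. Hence $J_\pm'(2r)\ge J_\pm(r)$, and (a)–(c) hold for $P'$ at $\eta=2r$. Thus $r_n(P',t)\le4r_n$, and Theorem 4.1 applies. $\square$

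## 5. Weighted least squares estimators and the pseudo MLE

In the examples below the distribution functions are continuous and piecewise linear, and $G$ is uniform on each interval to which it is said to give mass. For large $n$, condition (2.1) holds with $\varepsilon=1/5$. The risk of the joint MLE is therefore at most an absolute constant times $r_n$.

### 5.1. Weighted least squares

Number the sacrifices in time order, and put $X_i=K(Y_i)(1-\Delta_{1,i})$. A minimizer $\tilde S_1$ of (1.2) has at $Y_j$ the value
$$\min_{a\le j}\max_{b\ge j}\mathrm{Av}(a,b)=\max_{b\ge j}\min_{a\le j}\mathrm{Av}(a,b),\tag{5.1}$$
where $\mathrm{Av}(a,b)$ is the weighted mean of $X_a,\dots,X_b$; see [1]. We also use the Paley–Zygmund bound for independent random signs $e_i$:
$$P\Big\{\sum w_ie_i\ge\tfrac12\Big(\sum w_i^2\Big)^{1/2}\Big\}\ge\frac3{32}.\tag{5.2}$$

The first result covers all weights that ignore the indicators $\Delta_{1,i}$ of the sacrificed animals.

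**Theorem 5.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. For each $n\ge n_0$ there are two pairs $(P,t)$, satisfying (2.1) with $\varepsilon=1/5$, such that every WLS estimator with positive $\mathcal G$-measurable weights satisfies*
$$E_P|\tilde S_1(t)-S_1(t)|\ge c\,n^{1/8}\,r_n(P,t)$$
*for at least one of the two pairs.*

*Proof.* Let $k=n^{3/4}$ and $m=n^{1/2}$. The two laws share $G$ and $F_2$.

- $G$ gives mass $2k/n$ to $(1,3)$, mass $m/n$ to $(4,5)$, and the rest to $(6,7)$.
- $F_2$ rises from $0$ to $1/2$ on $[3,4]$ and is constant afterwards.
- $F_1$ rises from $0$ to a level $\lambda$ on $[0,1]$, is constant on $[1,5]$, and rises to $1$ on $[5,6]$.

The first pair has $\lambda=1/2$ and $t=9/2$. Then $D(t)=0$ and $nJ_+(\eta)\ge m\eta/2$, so $r_n\le2n^{-1/2}$. The second pair has $\lambda=3/4$ and $t=2$. Then $nJ_\pm(\eta)\ge k\eta^2$ for $\eta\le1/4$, so $r_n\le n^{-3/8}$.

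Events in $\mathcal G$ have the same probability under the two laws. Let $\mathcal A$ and $\mathcal B$ be the sets of sacrifices in $(1,3)$ and in $(4,5)$. We work on the following event in $\mathcal G$, whose probability tends to one: $|\mathcal A|\le3k$, $|\mathcal B|\le m$, $|K(4)-1/2|\le n^{-2/5}$, and both $(2,3)$ and $(4,9/2)$ contain sacrifices.

Let $W_{\mathcal A}$ and $W_{\mathcal B}$ be the total weights of the two sets. Put
$$\sigma^2=\sum_{\mathcal A}w_i^2,\qquad\theta=(12k)^{-1/2},\qquad \mathcal E=\{\sigma\ge\theta(W_{\mathcal A}+W_{\mathcal B})\}.$$

*Case 1: $P(\mathcal E)\ge1/2$.* Use the first pair. The responses $X_i$ are Bernoulli$(1/2)$ on $\mathcal A$, equal to $K(4)$ on $\mathcal B$, and zero afterwards. By (5.2), on $\mathcal E$, with conditional probability at least $3/32$,
$$\sum_{\mathcal A}w_i(X_i-\tfrac12)\le-\frac\theta4(W_{\mathcal A}+W_{\mathcal B}).$$
Put $\ell=1/2-\theta/8$. The sum of $w_i(X_i-\ell)$ over $\mathcal A$ and any initial segment of the later sacrifices is then at most
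$$-\frac\theta8(W_{\mathcal A}+W_{\mathcal B})+n^{-2/5}W_{\mathcal B}.$$
This is negative for large $n$. Apply (5.1) at the first sacrifice in $\mathcal B$. It gives $\tilde S_1(9/2)\le\ell$, an error of order at least $n^{-3/8}$.

*Case 2: $P(\mathcal E)<1/2$.* Use the second pair. On $\mathcal E^c$, the Cauchy–Schwarz inequality gives
$$W_{\mathcal A}\le\sqrt{3k}\,\sigma<\tfrac12(W_{\mathcal A}+W_{\mathcal B}).$$
Hence $W_{\mathcal A}<W_{\mathcal B}$ and $\sigma<2\theta W_{\mathcal B}$.

On $\mathcal B$ the responses are $K(4)$ times Bernoulli$(1/2)$ variables, and $\sum_{\mathcal B}w_i^2\ge W_{\mathcal B}^2/m$. By (5.2), for large $n$, with conditional probability at least $3/32$,
$$\sum_{\mathcal B}w_i(X_i-\tfrac14)\ge\frac{W_{\mathcal B}}{10\sqrt m}.$$
On $\mathcal A$ the responses are Bernoulli$(1/4)$. By Kolmogorov's inequality, outside conditional probability $O(m/k)$, the sum of $w_i(X_i-1/4)$ over every final segment of $\mathcal A$ is at least $-W_{\mathcal B}/(50\sqrt m)$.

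Put $\ell=1/4+1/(50\sqrt m)$. The sum of $w_i(X_i-\ell)$ over $\mathcal B$ and any final segment of $\mathcal A$ is then at least
$$\Big(\frac1{10}-\frac3{50}\Big)\frac{W_{\mathcal B}}{\sqrt m}>0.$$
Apply (5.1) at the first sacrifice after time $2$. It gives $\tilde S_1(2)\ge\ell$, an error of at least $n^{-1/4}/50$.

In both cases the error is at least a constant times $n^{1/8}r_n$, with probability bounded away from zero uniformly in the weights. $\square$

For the weights of [15], a single law suffices.

**Theorem 5.2.** *Let $w_i=K(Y_i)^{-2}$, and define $\tilde S_1(t)$ as the fitted value at the first sacrifice after $t$, as in [10]. There is a law, not depending on $n$, that satisfies (2.1) at $t=3$ with $\varepsilon=1/4$, has $r_n=n^{-1/2}$ for large $n$, and for which*
$$\liminf_{n\to\infty}P\big\{\tilde S_1(3)\le S_1(3)-n^{-1/3}/20\big\}>0 .$$

*Proof.* Let $F_1$ rise from $0$ to $1/2$ on $[0,1]$, and let $F_2$ do so on $[2,3]$. On $[3,4]$ let $F_1(s)=F_2(s)=(s-2)/2$. Let $G$ give mass $1/2$ to each of $(1,2)$ and $(3,4)$. At $t=3$ we have $D(t)=0$ and $J_+(\eta)=\eta^2$ for small $\eta$. Hence $r_n=n^{-1/2}$.

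Put $\gamma=n^{-1/3}/20$, $\ell=1/2-\gamma$ and $k=\lceil n^{2/3}\rceil$. The last $k$ sacrifices in $(1,2)$ have weight one. By (5.2), with probability at least $3/32-o(1)$, they contribute at most $-\sqrt k/4+k\gamma$ to $\sum w_i(X_i-\ell)$.

After time $3$ all sacrifices are healthy, so $X_i=K(Y_i)$. With probability tending to one, $|K-S_2|\le\gamma$ on $[0,7/2]$ and there are at most $2n\gamma$ sacrifices in $(3,3+4\gamma)$. Only these sacrifices can contribute positively, and each contributes at most $2\gamma/\ell^2\le10\gamma$.

Thus every sum that starts with those $k$ sacrifices and ends after time $3$ is at most
$$-\sqrt k/4+k\gamma+20n\gamma^2 .$$
This is negative for large $n$, so (5.1) gives $\tilde S_1(3)\le\ell$. $\square$

Both theorems remain true if $\tilde S_1$ is replaced by $\min(\tilde S_1,K)$. The truncation can only enlarge a downward error, and $K(2)=1$ in the one case where the error is upward.

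### 5.2. The pseudo MLE

The pseudo MLE $\check F_1$ uses the likelihood, but treats the Kaplan–Meier estimator as exact. A small group of late observations can then distort the estimate at an early time. For the joint MLE, Lemma 4.1 rules this out.

**Theorem 5.3.** *There are laws $P_n$ satisfying (2.1) at $t=3/2$ with $\varepsilon=1/4$, such that $r_n\le2n^{-1/2}$ for large $n$ and*
$$\liminf_{n\to\infty}P_n\big\{\check F_1(t)\le F_1(t)-n^{-1/3}/7\big\}>0 .$$

*Proof.* Let $F_1$ rise from $0$ to $1/2$ on $[0,1]$, and let $F_2$ do so on $[2,3]$. Both are constant afterwards. Let $G$ give mass $1-n^{-1/3}$ to $(1,2)$ and mass $n^{-1/3}$ to $(3,4)$. For large $n$ we have $J_\pm(\eta)\ge\eta^2/\{3(1/2+\eta)\}$, which gives the bound on $r_n$.

Let $M=Z(2)$, so that $M/n^{2/3}\to1$ in probability. Of these $M$ animals, a Binomial$(M,1/2)$ number $d$ die of the disease. The other $M-d$ are healthy sacrifices in $(3,4)$. Thus $1-K$ is zero on $[0,2]$ and equals $d/M$ from time $3$ on. By the central limit theorem,
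$$d/M\le1/2-n^{-1/3}\tag{5.3}$$
with probability bounded away from zero.

Let $x^*\ge\check F_1(t)$ be the value of $\check F_1$ at the last sacrifice. If $x^*=d/M$, then (5.3) gives the claim. Otherwise $x^*>d/M$, and $\min(\check F_1,x^*-h)$ is feasible for small $h>0$.

Let $N_0$ and $N_1$ be the numbers of healthy and incidental sacrifices at which $\check F_1=x^*$. Since $K=1$ at all incidental times, differentiation at $h=0$ gives
$$x^*\le N_1/(N_0+N_1).$$
In particular $N_1>0$. So these sacrifices consist of a final segment of those in $(1,2)$, together with all $M-d$ later ones.

By Kolmogorov's inequality, the excess of incidental over healthy observations is $O_p(\sqrt n)$, uniformly over final segments in $(1,2)$. Also $M-d\ge n^{2/3}/3$ with probability tending to one. Hence, with probability tending to one,
$$x^*-\frac12\le\frac{N_1-N_0}{2(N_0+N_1)}\le-\frac{n^{-1/3}}7 .\qquad\square$$

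## 6. Concluding remarks

For continuous $F_2$ and $G$, and under (2.1), the joint MLE of $F_1(t)$ can be improved by at most a factor depending on $\varepsilon$, in the local minimax sense of Corollary 4.1. This holds at every law and every sample size. Its advantage over the plug-in estimators can be a power of $n$. In each example this advantage is caused by a region where $F_1$ and $F_2$ meet, or might meet as far as the weights can tell. This agrees with the explanation that [10] gave for its simulations.

Several questions remain open here. We have not found sharp constants or their best dependence on $\varepsilon$. Our results do not compare the estimators when their errors have the same order. The laws in Theorems 5.1 and 5.3 depend on $n$, and we do not claim that the exponents $1/8$ and $1/6$ are the largest possible.

## References

[1] R.E. Barlow, D.J. Bartholomew, J.M. Bremner and H.D. Brunk. *Statistical Inference under Order Restrictions.* Wiley, 1972.

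[2] T.T. Cai and M.G. Low. A framework for estimation of convex functions. *Statist. Sinica*, 25:423–456, 2015.

[3] T.T. Cai, M.G. Low and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 41:722–750, 2013.

[4] G.E. Dinse and S.W. Lagakos. Nonparametric estimation of lifetime and disease onset distributions from incomplete observations. *Biometrics*, 38:921–932, 1982.

[5] D.L. Donoho and R.C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

[6] C. Durot. On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.*, 35:1080–1104, 2007.

[7] R. Gill. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, 11:49–58, 1983.

[8] A.E. Gomes. Asymptotics for a weighted least squares estimator of the disease onset distribution function for a survival-sacrifice model. *Ann. Inst. Statist. Math.*, 56:683–700, 2004.

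[9] A.E. Gomes. Consistency of the non-parametric maximum pseudo-likelihood estimator of the disease onset distribution function for a survival-sacrifice model. *J. Nonparametr. Stat.*, 20:39–46, 2008.

[10] A.E. Gomes, P. Groeneboom and J.A. Wellner. Nonparametric estimation of the lifetime and disease onset distributions for a survival-sacrifice model. *Electron. J. Statist.*, 13:3195–3242, 2019.

[11] P. Groeneboom. Lectures on inverse problems. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1994)*, Lecture Notes in Math. 1648, pages 67–164. Springer, 1996.

[12] L. Mao. Nonparametric identification and estimation of current status data in the presence of death. *Statist. Neerlandica*, 73, 2019.

[13] B.W. Turnbull and T.J. Mitchell. Nonparametric estimation of the distribution of time to onset for specific diseases in survival/sacrifice experiments. *Biometrics*, 40:41–50, 1984.

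[14] M.J. van der Laan and N.P. Jewell. Current status and right-censored data structures when observing a marker at the censoring time. *Ann. Statist.*, 31:512–535, 2003.

[15] M.J. van der Laan, N.P. Jewell and D. Peterson. Efficient estimation of the lifetime and disease onset distribution. *Biometrika*, 84:539–554, 1997.
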